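# On Symmetric Nonnegative Matrix Factorizations with More Communities than Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric nonnegative matrix factorization (SNMF) finds overlapping communities by writing an $n\times n$ matrix as $WW^\top$, with one column of $W\ge 0$ per community. Its identifiability theory for mixed membership models requires linearly independent columns, so it stops at $K=n$ communities. We show that for random memberships the true limit is the number of equations. If communities have about $m$ members, with $\mathrm{polylog}\,n\le m\le n/\mathrm{polylog}\,n$, the factorization is unique whenever $Km\le n^2/\mathrm{polylog}\,n$. This allows almost $n^2$ communities, needs no pure nodes, and holds against all nonnegative factorizations of any width. It is optimal up to logarithmic factors. For the Dirichlet mixed membership blockmodel with diagonal interactions and growing overlap $\alpha_0$, we also determine the average degree needed for recovery from one graph. Up to logarithmic factors it is $\alpha_0+\alpha_0^3/K$, and the global optimum of a penalized SNMF attains it.

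## 1 Introduction

A person in a social network belongs to many small groups, and there may well be more groups than people. Yet the network records only pairs. We ask how many overlapping groups pairwise data can determine.

We use the mixed membership stochastic blockmodel (MMSB) [1] with a diagonal interaction matrix $B=\mathrm{diag}(\beta_1,\dots,\beta_K)$:
$$
\begin{aligned}
\theta_i&\sim\mathrm{Dirichlet}(\alpha_0/K,\dots,\alpha_0/K), && i\in[n],\\
P&=\rho\,\Theta B\Theta^\top=WW^\top, && W=\sqrt\rho\,\Theta B^{1/2},\\
A_{ij}=A_{ji}&\sim\mathrm{Bernoulli}(\min\{P_{ij},1\}), && i<j .
\end{aligned}
$$
The rows of $\Theta$ are the $\theta_i$. For $1\le\alpha_0\le K$, a node has appreciable weight in about $\alpha_0$ communities.

Mao, Sarkar and Chakrabarti [18] linked this model to SNMF. They asked when a nonnegative factorization of $P$ must equal $W$, and proved that it must if each community has a pure node. Their hypothesis forces $K\le n$. For $K>n$ the eigenvectors of $P$ no longer determine $\Theta$ up to an invertible map, and the simplex geometry behind their proof disappears.

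### 1.1 Prior work

Earlier results fall into three groups.

**Uniqueness under a rank condition:** Pure nodes can be replaced by the sufficiently scattered condition [14, 15], and local uniqueness can be tested by rigidity theory [16]. Binary factors can be recovered when $K=O(\sqrt n)$ [17]. Random binary factors with $s$ ones per row can be recovered when $n=\tilde\Omega(Ks)$ [8]. All of these results have $\mathrm{rank}(P)=K\le n$.

**Factorizations beyond the rank:** Matrices $WW^\top$ with $W\ge0$ are called completely positive. Uniqueness with $K>n$ is known in structured cases, such as certain matrices with triangle-free support [21]. Copositive matrices with many zeros give explicit matrices that need about $n^2/2$ columns [5]. We take from this literature the idea of certifying a factorization by a copositive matrix.

**Recovery from a graph:** Tensor and spectral methods for MMSB [2, 19] need $K\le n$. Hopkins and Steurer [13] study the Kesten–Stigum bound for mixed memberships; for $B=I$ that bound is an average degree of $(\alpha_0+1)^2$. Combinatorial methods allow many communities when each node is in few of them [3].

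The closest result in our range of $K$ is due to Göbel, Ruff and Schiller [10]. They identify up to $n^{2-c}$ random overlapping cliques, and do so efficiently for cliques of size $\gg\sqrt{n\log n}$. Their edge density is bounded away from one, which forces $Km^2=O(n^2)$. Bresler et al. [7] find sharp thresholds for cliques of constant size, and ask about noisy observations. Both works rely on communities being cliques in a graph with many missing edges.

### 1.2 Problem Statement and Contributions

We consider two problems, with no assumption that $K\le n$.

**Problem 1:** *For how many random communities do $P$ and nonnegativity determine $W$?*

**Problem 2:** *How many edges are needed to recover $W$ from $A$, and does SNMF succeed with that many?*

**Uniqueness:** With $m$ members per community there are $Km$ unknown weights and about $n^2/2$ equations. We prove exact uniqueness up to this count, within logarithmic factors (Theorems 2.1 and 2.2). This exceeds the clique regime by a factor of nearly $m$. For example, take $n^{1.5}$ communities of size $n^{0.4}$. Every pair of nodes shares about $n^{0.3}$ communities and $P$ has no zero entry, yet the factorization is unique. Dirichlet memberships are determined up to a superpolynomially small error (Theorem 2.3).

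**Optimal degree:** Penalized SNMF is consistent at average degree $(\alpha_0+\alpha_0^3/K)\,\mathrm{polylog}\,n$, and no estimator is consistent much below this (Theorems 3.1 and 3.2). For $1\ll\alpha_0\ll K$, the quantity $\alpha_0+\alpha_0^3/K$ is far below $\alpha_0^2$.

**Scope:** The results concern global optima. We do not give a polynomial-time algorithm, and we do not optimize powers of $\log n$. Proofs are in the appendix.

## 2 Identifiability and Uniqueness

Throughout, $\epsilon=(\log n)^{-\gamma}$ for a sufficiently large absolute constant $\gamma$, and $n$ is large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$.

**Definition 2.1 (Sparse memberships).** Let $\Xi\in[0,1]^{n\times K}$ have i.i.d. entries with $\mathrm P(\xi_{ia}>0)=p$ and $\mathrm E\,\xi_{ia}=p\mu$, where $\mu\ge\log^{-5}n$. Set $W=D\,\Xi B^{1/2}$ and $P=WW^\top$. Here $D$ and $B$ are arbitrary positive diagonal matrices, which may depend on $\Xi$.

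Any fixed law on $(0,1]$ is allowed for the nonzero weights, including a point mass. Using $D$ to normalize the rows gives an MMSB probability matrix. A community has $m=np$ members on average, and a node has $s=Kp$ memberships. Our assumption is
$$
\max\{\,s/n,\ 1/m,\ p\,\}\le\epsilon^4. \tag{C}
$$
Its first part reads $Km\le\epsilon^4n^2$.

**Definition 2.2.** A nonnegative matrix $X$ is a *splitting* of $W$ if each column of $X$ has the form $x_k=t_kw_{a(k)}$, and $\sum_{k:a(k)=a}t_k^2=1$ for every $a\in[K]$.

Every splitting satisfies $XX^\top=P$. Our main result says that there are no other solutions.

**Theorem 2.1 (Uniqueness of SNMF).** *Under (C), the following hold w.o.p.*

*(a) Every $X\ge0$ with $XX^\top=P$, with any number of columns, is a splitting of $W$. Hence $X$ has at least $K$ columns, and if it has exactly $K$ then it equals $W$ up to a permutation.*

*(b) If $D=I$, the same conclusion holds for every $X\ge0$ such that $XX^\top$ equals $P$ off the diagonal and $\|X\|_F\le\|W\|_F$.*

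So $P$ also determines $K$. The competitor $X$ need not be sparse, binary or random.

**Theorem 2.2 (Failure of uniqueness).** *Suppose the nonzero weights have an atomless law and $s\ge2n$. Then w.o.p. infinitely many $X\in\mathbb R_+^{n\times K}$ satisfy $XX^\top=P$.*

A lower bound on $m$ is needed as well. If $K\to\infty$, $p\le1/4$ and $m\le\frac12\log K$, then some community is empty with probability tending to one.

**Dirichlet memberships.** These have no exact zeros, but most of their coordinates are tiny. For the MMSB of Section 1, put $\Lambda=\log^2n$ and $p=\alpha_0\Lambda/K$, and define $m$ and $s$ as above. For a constant $\beta_{\min}>0$ we assume
$$
\text{(C)},\qquad \alpha_0\ge\epsilon^{-4},\qquad \beta_{\min}\le\beta_a\le1 . \tag{D}
$$
Up to logarithmic factors, this means $1\ll\alpha_0\ll K$ and $n\gg\alpha_0+K/\alpha_0$.

**Theorem 2.3 (Uniqueness for Dirichlet memberships).** *Under (D), w.o.p. every $X\in\mathbb R_+^{n\times K}$ with $XX^\top=P$ satisfies $\|X-W\Pi\|_F\le n^{-\omega(1)}\|W\|_F$ for some permutation matrix $\Pi$.*

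## 3 Consistent inference at the optimal degree

We now observe only $A$. The expected degree is of order $d=\rho n/K$. Let $\mathrm{off}(Y)$ denote $Y$ with its diagonal set to zero, and define
$$
\|x\|_\diamond^2=\|x\|_2^2+\|x\|_1^2/m,\qquad \Omega(X)=\sum_k\|x_k\|_\diamond^2 .
$$

**Penalized SNMF.** Given $A$, $K$, $\alpha_0$ and $\rho$, put $r=\rho\Lambda^2/\alpha_0^2$ and return
$$
\hat W\in\operatorname*{arg\,min}_{X\in[0,2\sqrt r]^{n\times K}}\ \|\mathrm{off}(A-XX^\top)\|_F^2+\epsilon rm\,\Omega(X). \tag{1}
$$
The penalty compensates for the unobserved diagonal. The bound on the entries stops a column from fitting the edges of a single node.

**Theorem 3.1 (Consistency).** *Assume (D) and*
$$
\epsilon^{-4}\left(\alpha_0+\alpha_0^3/K\right)\le d\le\epsilon^4n\min\{1,\alpha_0^2/K\}.
$$
*With probability tending to one, every solution of (1) satisfies $\min_\Pi\|\hat W-W\Pi\|_F^2\le\epsilon^{1/10}\|W\|_F^2$.*

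**Theorem 3.2 (Lower bound).** *Assume (D), $d\le n/2$ and $d=o(\alpha_0/\log n+\alpha_0^3/K)$. There is $c=c(\beta_{\min})>0$ such that every estimator has $\min_\Pi\|\hat W-W\Pi\|_F\ge c\|W\|_F$ with probability tending to one. This holds even if $\rho$, $\alpha_0$ and $B$ are known.*

**Remark 3.1.** The upper limit on $d$ in Theorem 3.1 only ensures $P_{ij}\le1$ for $i\ne j$. We allow $\rho>1$, which is unavoidable when $K>n$ and $d\ge1$. For instance, with $\alpha_0=\sqrt K$ the threshold degree is about $\sqrt K$, for $K$ up to $n^2/\mathrm{polylog}\,n$.

**Remark 3.2.** Column $a$ of $W$ sums to $(1+o(1))\sqrt{\rho\beta_a}\,n/K$. Our proof bounds $\Omega(\hat W-W\Pi)$, which controls column sums. Rescaling therefore recovers $\beta_a$ and column $a$ of $\Theta$, with relative error $o(1)$, for all but $o(K)$ communities.

## 4 Analysis

We construct a symmetric matrix $C$ whose quadratic form is nonnegative on $\mathbb R^n_+$ and vanishes there only on the rays through the columns $\xi_a$ of $\Xi$. We work under Definition 2.1 and (C).

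We write $x\lesssim y$, or $x=\tilde O(y)$, for a bound up to a factor $\log^cn$ with $c$ **independent of $\gamma$**. Thus $\tilde O(\epsilon^{c'})$ is smaller than any prescribed power of $1/\log n$ once $\gamma$ is large. For matrices, $\|Y\|$ is the operator norm, $\|Y\|_\infty$ is the largest absolute entry, and $\circ$ is the entrywise product. For $n\times n$ matrices,
$$
\|Y\|_\diamond=\sup\{x^\top Yy:\ \|x\|_\diamond,\|y\|_\diamond\le1\}.
$$
A set subscript, as in $x_V$ or $Y_V$, sets the rows outside $V$ to zero.

Let $S$ be the indicator matrix of the support of $\Xi$, and let $S_a$ be the support of $\xi_a$. Define
$$
U=\Xi+\mu S,\qquad G=U-2p\mu\mathbf 1\mathbf 1^\top,\qquad M=\frac{S-p\mathbf 1\mathbf 1^\top}{1-p}.
$$
The columns of $U$ are denoted $u_a$. The entries of $G$ and $M$ are centered and bounded by $2$, and have variance $O(p)$. Put
$$
\kappa=\mathrm E\,\xi_{ia}^2/p+\mu^2\in[2\mu^2,2],\qquad \sigma^2=\mathrm E\,G_{ia}\xi_{ia}\in[(1-p)p\kappa,\ p\kappa].
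$$
We write $Y\doteq Y'$ if two matrices agree on the support of $\Xi$. Note that $Y\doteq M\circ Y$.

**An approximate certificate.** Split the nodes into $L=\lceil\log^{42}n\rceil$ groups $V_1,\dots,V_L$, with sizes within one of $N=n/L$. Write $G_k=G_{V_k}$, and set
$$
Z=\frac{1}{\sigma^2N(L-1)}\sum_{k\ne l}G_kG_l^\top,\qquad C_0=I+\frac{1-2p}{m}\mathbf 1\mathbf 1^\top-Z .
$$
The matrix $Z$ is a version of the covariance rule for sparse associative memories [25], whose predicted capacity is also about $n^2/m$ up to logarithms [9]. We will see that $Z\Xi\approx G$, and hence $C_0\Xi\approx\mu(\mathbf 1\mathbf 1^\top-S)$. Exact uniqueness needs the roughly $Km$ equations $C\Xi\doteq0$ to hold exactly.

**Correction with fresh nodes.** We remove the residual by the golfing scheme of Gross [11]. There are no independent measurements to spend, so we spend groups of nodes, as in the sample splitting of [18, 20]. Let $T$ be a union of groups. We say that $R\in\mathbb R^{n\times K}$ is *carried by* $T$ if $R=R_T$ and $R$ is a function of $\Xi_T$. For a group $V$ disjoint from $T$, define
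$$
\mathcal B(R,V)=\frac{RG_V^\top+G_VR^\top}{\sigma^2N},\qquad \Delta(R)=\frac{\mathrm{diag}(R^\top\Xi)}{\sigma^2N},
$$
$$
\nu(R)=\max\left\{\max_{i,a}\frac{|R_{ia}|}{S_{ia}+p},\ \frac{\|R\|}{\epsilon\sqrt n}\right\}.
$$
Here $\Delta(R)$ is a diagonal $K\times K$ matrix.

**Lemma 4.1.** *If $R$ is carried by $T$, then w.o.p.*
$$
\mathcal B(R,V)\,\Xi=R+G_V\Delta(R)+E,
$$
*where $\|E\|_\infty+\nu(M\circ E)\lesssim\epsilon\,\nu(R)$ and $\|\Delta(R)\|+\|\mathcal B(R,V)\|_\diamond\lesssim\nu(R)$.*

**Lemma 4.2.** *If $R$ is carried by at most two groups, then w.o.p. there is a symmetric $F$ with zero diagonal such that $F\Xi\doteq R$ and $\|F\|_\diamond+\|F\Xi\|_\infty\lesssim\nu(R)$.*

The residual of $C_0$ depends on every node. However, it is a sum of pieces that each depend on only two groups, so each piece can be corrected separately.

**Lemma 4.3.** *W.o.p. $\|C_0\|_\diamond\lesssim1$, and there is a symmetric $C$ with the same diagonal as $C_0$ such that*
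$$
\|C-C_0\|_\diamond\lesssim\epsilon,\qquad (C\xi_a)_i=0\ \text{ for } i\in S_a,\qquad (C\xi_a)_i\ge\mu/2\ \text{ for } i\notin S_a .
$$

**Absence of spurious communities.** Next we show that any large value of $x^\top Zx$ comes from a few true communities. For $\mathcal L\subset[K]$ and $a\in[K]$, let
$$
O_a=S_a\cap\bigcup_{b\in\mathcal L\setminus\{a\}}S_b,\qquad S_a^\circ=S_a\setminus O_a .
$$
The sets $S_a^\circ$, $a\in\mathcal L$, are disjoint.

**Lemma 4.4.** *W.o.p., for every $x\in\mathbb R^n$ there is $\mathcal L$ with $|\mathcal L|\le1/\epsilon$ such that*
$$
x^\top Zx\le\frac1{\kappa m}\sum_{a\in\mathcal L}\langle u_a,x_{S_a^\circ}\rangle^2+o(\mu^6)\|x\|_\diamond^2 .
$$

**Quadratic growth.** Let $\mathrm{dist}(x)=\min_{a,\,t\ge0}\|x-t\xi_a\|_\diamond$.

**Theorem 4.5.** *W.o.p. the matrix $C$ satisfies $\xi_a^\top C\xi_a=0$ for all $a$, and*
$$
x^\top Cx\ge\frac{\mu^6}{400}\,\mathrm{dist}(x)^2\qquad\text{for all }x\ge0 .
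$$

## 5 Conclusions

For random sparse memberships, rank is not the obstacle to identifiability. Nonnegativity determines the factor nearly until its nonzero entries outnumber the entries of $P$. The same certificate shows that SNMF recovers Dirichlet memberships with nearly the fewest edges possible. The correct logarithmic factors remain open, as does the part of this range that efficient algorithms can reach.

# Appendix

## A Concentration tools

We use the following inequalities for independent $Y_i$. All dimensions are at most $n^2$, since (C) gives $K\le n^2$.

- **Bernstein [4, 24].** For centered scalars bounded by $b$ with total variance $v$, we have $|\sum Y_i|\le\sqrt{2vt}+bt$ with probability at least $1-2e^{-t}$. For centered matrices with $\|Y_i\|\le b$, w.o.p. $\|\sum Y_i\|\lesssim\sqrt v+b$, where $v=\max\{\|\sum\mathrm EY_iY_i^\top\|,\|\sum\mathrm EY_i^\top Y_i\|\}$.
- **Matrix Chernoff [24].** If $0\preceq Y_i\preceq bI$, then w.o.p. $\|\sum Y_i\|\lesssim\|\sum\mathrm EY_i\|+b$.
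- **Talagrand–Bousquet [23, 6].** Let $\Phi=\max_\phi|\sum_i\phi(Y_i)|$ over finitely many linear functionals. If the $Y_i$ are centered, $|\phi(Y_i)|\le b$ and $\sum_i\mathrm{Var}\,\phi(Y_i)\le v$, then $\Phi\le2\mathrm E\Phi+\sqrt{2vt}+2bt$ with probability at least $1-e^{-t}$.
- **Convex distance [22].** In a product space, let $d_T(y,\mathcal G)=\sup_{c\ge0,\|c\|_2=1}\inf_{y'\in\mathcal G}\sum_ic_i1\{y_i\ne y_i'\}$. Then $\mathrm P(\mathcal G)\,\mathrm P(d_T\ge t)\le e^{-t^2/4}$.

If a summand obeys its bound only w.o.p., we replace it by zero on its own exceptional event. All such summands are polynomially bounded, so the means change by $n^{-\omega(1)}$.

Put $\delta=Kp^2\le\epsilon^4m$. Bernstein's inequality and (C) give the following w.o.p.

- **(R1)** In each column, the sums of $S_{ia}$, $\xi_{ia}$, $\xi_{ia}^2$ and $G_{ia}\xi_{ia}$ over a group, or over all nodes, are within $\tilde O(\epsilon^2m)$ of their means. In particular $|S_a|\le2m$ and $\|\Delta(G_k)-I\|\lesssim\epsilon^2$.
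- **(R2)** Two communities share $\tilde O(\epsilon^4m)$ nodes. A node lies in $\tilde O(\epsilon^4n)$ communities. Two nodes share $\tilde O(1+\delta)$ communities.
- **(R3)** $\|G\|+\|M\|\lesssim\sqrt{s+m}\lesssim\epsilon^2\sqrt n$. Hence $\nu(G_V\Delta)+\nu(M_V\Delta)\lesssim\|\Delta\|$ for every diagonal $\Delta$.

By (R2), if $|\mathcal L|\le1/\epsilon$ then $|O_a|\le\epsilon^2m$ for every $a$. Therefore
$$
\|x_{O_a}\|_1\le\epsilon\sqrt m\,\|x\|_2 . \tag{2}
$$

Call a vector *flat of size $q$* if it has $q\le m$ nonzero entries, all equal to $\pm q^{-1/2}$. There are at most $(2n)^q$ such vectors.

**Lemma A.1.** *Every $x$ can be written as $\sum_fc_ff$, with each $f$ flat and supported in the support of $x$, and $\sum|c_f|\lesssim\|x\|_\diamond$.*

*Proof.* Let $x_1^*\ge x_2^*\ge\dots$ be the sorted absolute values, with $x^*_{n+1}=0$. Let $v_q$ be the sign vector of $x$ on its $q$ largest coordinates. Then $x=\sum_q(x_q^*-x_{q+1}^*)v_q$. Cutting $v_q$ into pieces of size at most $m$ expresses it through flat vectors with total coefficient at most $\sqrt q+3q/\sqrt m$. Summation by parts bounds the total by $\sum_qx_q^*/\sqrt q+3\|x\|_1/\sqrt m\lesssim\|x\|_\diamond$. ∎

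## B Construction of the certificate

**Proof of Lemma 4.1.** Condition on $\Xi_T$, which w.o.p. satisfies the upper bounds in (R1)–(R3). Scale so that $\nu(R)=1$. Since $|R_{ia}|\le S_{ia}+p$, the rows of $R$ have norm $\tilde O(\epsilon^2\sqrt n)$, and its columns satisfy
$$
\|R_a\|_2\lesssim\sqrt m,\qquad|\langle R_b,\xi_a\rangle|\lesssim\epsilon^4m\quad(b\ne a).
$$
As $\sigma^2N\gtrsim m$, this gives $\|\Delta(R)\|\lesssim1$. The stated identity holds with $E=E_1+E_2$, where
$$
E_1=\frac{RG_V^\top\Xi_V}{\sigma^2N}-R,\qquad E_2=G_VH,\qquad H=\frac{\mathrm{off}(R^\top\Xi_T)}{\sigma^2N}.
$$
For $j\in V$, let $g^j,\xi^j,m^j\in\mathbb R^K$ be row $j$ of $G,\Xi,M$. These triples are independent of each other and of $\Xi_T$.

*The term $E_1$.* Put $y_j=Rg^j$. Then $RG_V^\top\Xi_V=\sum_jy_j(\xi^j)^\top$, and each summand has mean $\sigma^2R$. So $\mathrm EE_1=(|V|/N-1)R$. Its Frobenius norm is $\tilde O(\sqrt{Km}/n)=\tilde O(\epsilon^2)$, which is within both bounds below.

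Bernstein's inequality gives $\|y_j\|_\infty\lesssim\sqrt p\,\epsilon^2\sqrt n+1\lesssim\epsilon^2\sqrt m$. Each entry of the sum therefore has variance $\tilde O(np\cdot\epsilon^4m)$, and a second application gives $\|E_1\|_\infty\lesssim\epsilon^2$.

Next, $M\circ(y_j(\xi^j)^\top)=\mathrm{diag}(y_j)M_T\,\mathrm{diag}(\xi^j)$. The columns of $M_T$ have squared norm $\tilde O(m)$, so matrix Chernoff gives
$$
\|M_T\,\mathrm{diag}(\xi^j)\|^2\lesssim p\|M_T\|^2+m\lesssim m .
$$
Each of these summands thus has norm $\tilde O(\epsilon^2m)$. Matrix Bernstein over $j$ yields $\|M\circ E_1\|\lesssim\epsilon^2\sqrt n$.

*The term $E_2$.* We have $\|H\|_\infty\lesssim\epsilon^4$. Every column of $H$ has norm $\tilde O(\|R\|/\sqrt m)=\tilde O(\epsilon/\sqrt p)$. Bernstein's inequality gives $\|E_2\|_\infty\lesssim\epsilon$.

The rows of $M\circ E_2$ are independent, with norm $\tilde O(\epsilon^3\sqrt n)$. The inner product of row $j$ with a unit vector $v$ is $\sum_{a\ne b}v_aH_{ba}m^j_ag^j_b$. Terms with different unordered pairs $\{a,b\}$ are uncorrelated, so its second moment is
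$$
O(p^2)\sum_{a,b}v_a^2H_{ba}^2\lesssim p\epsilon^2 .
$$
Matrix Chernoff gives $\|M\circ E_2\|^2\lesssim np\epsilon^2+\epsilon^6n\lesssim\epsilon^6n$. Since $|M_{ia}|\le2(S_{ia}+p)$, the bounds so far show that $\|E\|_\infty+\nu(M\circ E)\lesssim\epsilon$.

*The $\diamond$ norm.* Fix a flat $f$ of size $q$. Let $\Phi$ be the maximum of $|\langle f',RG_V^\top f\rangle|$ over flat $f'$. We have
$$
RG_V^\top f=\sum_{j\in V,\,a}f_jG_{ja}R_a .
$$
By Bernstein's inequality each coordinate is $\tilde O(\sqrt m)$ w.o.p., so $\mathrm E\Phi\lesssim m$. Each summand has Euclidean norm $\tilde O(\sqrt{m/q})$. The variance along any $f'$ is $O(p\|R\|^2)=O(m)$.

The Talagrand–Bousquet inequality with $t=q\log^2n$ gives $\Phi\lesssim m+\sqrt{mq}\lesssim m$. This survives a union bound over $f$. By Lemma A.1, $\|RG_V^\top\|_\diamond\lesssim m$, so $\|\mathcal B(R,V)\|_\diamond\lesssim1$. ∎

**Proof of Lemma 4.2.** Start with $R^0=R$. Given $R^t$, choose two groups $V,V'$ that have not been used. Put $\Delta=\Delta(R^t)$ and
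$$
F^t=\tfrac12\left[\mathcal B(R^t,V)+\mathcal B(R^t,V')-\mathcal B(G_V\Delta,V')\right].
$$
Lemma 4.1 applies to each term. The third term cancels the diagonal terms produced by the first two. Indeed $\Delta(G_V\Delta)=\Delta\cdot\Delta(G_V)$, so
$$
F^t\Xi=R^t+\tfrac12G_{V'}\Delta\cdot(I-\Delta(G_V))+E,\qquad\|E\|_\infty+\nu(M\circ E)\lesssim\epsilon\,\nu(R^t).
$$
Define
$$
R^{t+1}=-\tfrac12G_{V'}\Delta\cdot(I-\Delta(G_V))-M\circ E .
$$
This matrix is carried by the groups used so far, and $F^t\Xi\doteq R^t-R^{t+1}$. By (R1) and (R3), $\nu(R^{t+1})\le\tilde O(\epsilon)\nu(R^t)\le\nu(R^t)/2$. Also $\|F^t\|_\diamond+\|F^t\Xi\|_\infty\lesssim\nu(R^t)$.

There are enough groups for $\lceil\log^2n\rceil$ steps. The sum of the $F^t$ obeys the required bounds, and solves $F\Xi\doteq R$ up to an entrywise error $n^{-\omega(1)}\nu(R)$.

To remove this error, run the same procedure on each matrix $S_{ia}e_ie_a^\top$, obtaining $F^{ia}$. For $Y$ supported on the support of $\Xi$, put $\Psi(Y)=\sum Y_{ia}F^{ia}$. The map $Y\mapsto S\circ(\Psi(Y)\Xi)$ is within $nK\cdot n^{-\omega(1)}\le1/2$ of the identity in the $\ell_\infty$ operator norm, so its inverse has norm at most $2$. The remaining error can therefore be cancelled exactly, at a cost of $n^{-\omega(1)}\nu(R)$ in both norms. ∎

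**Proof of Lemma 4.3.** We have $Z=\frac1{L-1}\sum_{k<l}\mathcal B(G_k,V_l)$. Lemma 4.1 gives $\|C_0\|_\diamond\lesssim1$ and
$$
Z\Xi=G+\frac1{L-1}\sum_{k<l}\left[G_l(\Delta(G_k)-I)+E^{kl}\right]. \tag{3}
$$
Let $z_l=\Xi_{V_l}^\top\mathbf 1-p\mu|V_l|\mathbf 1$, so that $\|z_l\|_\infty\lesssim\epsilon^2m$. Then
$$
\tfrac1m\mathbf 1\mathbf 1^\top\Xi=\mu\mathbf 1\mathbf 1^\top+\tfrac1m\sum_{k,l}\mathbf 1_{V_k}z_l^\top .
$$
Now $\Xi+(1-2p)\mu\mathbf 1\mathbf 1^\top-G=\mu(\mathbf 1\mathbf 1^\top-S)$. Hence $C_0\Xi-\mu(\mathbf 1\mathbf 1^\top-S)$ is a sum of $O(L^2)$ matrices with entries $\tilde O(\epsilon)$.

On the support of $\Xi$, each of these is a bounded multiple of $G_l(\Delta(G_k)-I)$, of $M\circ E^{kl}$, or of $M_{V_k}\mathrm{diag}(z_l)/m$. Each such matrix is carried by at most two groups and has $\nu\lesssim\epsilon$. Subtract from $C_0$ the corresponding corrections from Lemma 4.2. The result satisfies $C\Xi\doteq0$, and the other entries of $C\Xi$ equal $\mu+\tilde O(\epsilon)\ge\mu/2$. ∎

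## C Copositivity

**Proof of Lemma 4.4.** Let $\tau=\sqrt\epsilon$. For flat $f$, let $y(f)\in\mathbb R^K$ keep the entries of $G^\top f$ that exceed $\tau\sqrt m$ in absolute value, and set the others to zero.

*Step 1: $\|y(f)\|_1\le8\sqrt m$.* We have $|(G^\top f)_a-\langle u_a,f\rangle|\le2p\sqrt m\le\tau\sqrt m/2$. So each kept entry is at most $2|\langle u_a,f\rangle|\le4\|f_{S_a}\|_1$ in absolute value. For any family of at most $\lceil9/\tau\rceil$ communities, (R2) gives
$$
\sum_a\|f_{S_a}\|_1\le\|f\|_1+\sum_{a<b}\|f_{S_a\cap S_b}\|_1\le\sqrt m+\tilde O(\tau^{-2}\epsilon^2\sqrt m)\le2\sqrt m .
$$
The kept entries of such a family thus have total absolute value at most $8\sqrt m$. But $\lceil9/\tau\rceil$ kept entries would total more than $9\sqrt m$. So there are fewer than that, and the claim follows.

*Step 2: the other entries cancel.* We claim that w.o.p., for all flat $f,f'$ supported in two different groups,
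$$
|\langle G^\top f,G^\top f'\rangle-\langle y(f),y(f')\rangle|\lesssim\tau m . \tag{4}
$$
By symmetry, let $f'$ have the larger size $q$. Condition on the group containing $f$, and put $e=G^\top f-y(f)$. Then $\|e\|_\infty\le\tau\sqrt m$, and $\|e\|_2\lesssim\epsilon^2\sqrt n$ by (R3).

The sum $\langle e,G^\top f'\rangle=\sum_{j,a}f'_je_aG_{ja}$ has independent centered terms bounded by $2\tau\sqrt{m/q}$. Its variance is $\tilde O(\epsilon^4m)$. Bernstein's inequality with $t=q\log^2n$ bounds it by $\tilde O(\tau\sqrt{mq})=\tilde O(\tau m)$. This survives a union bound over the at most $q(2n)^{2q}$ pairs, and over $q$. Finally, Step 1 gives $|\langle y(f),G^\top f'-y(f')\rangle|\le8\tau m$. This proves (4).

*Step 3: general $x$.* Let $\|x\|_\diamond=1$. Apply Lemma A.1 to each $x_{V_k}=\sum c_ff$, and put $y_k=\sum c_fy(f)$ and $y=\sum_ky_k$. Then
$$
\|y\|_1\lesssim\sqrt m,\qquad\|y-U^\top x\|_\infty\lesssim\tau\sqrt m .
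$$
By (4),
$$
\sigma^2N(L-1)\,x^\top Zx=\sum_{k\ne l}\langle y_k,y_l\rangle+\tilde O(\tau m)\le\|y\|_2^2+\tilde O(\tau m).
$$
Take $\mathcal L=\{a:|y_a|>\tau\sqrt m\}$. Its size is $\tilde O(1/\tau)\le1/\epsilon$. The coordinates outside $\mathcal L$ contribute $\tilde O(\tau m)$ to $\|y\|_2^2$.

For $a\in\mathcal L$, put $z_a=\langle u_a,x_{S_a^\circ}\rangle$. By (2), $|y_a-z_a|\lesssim\tau\sqrt m$. Since $y_a^2\le z_a^2+2|y_a||y_a-z_a|$, we obtain
$$
\|y\|_2^2\le\sum_{a\in\mathcal L}z_a^2+\tilde O(\tau m).
$$
Finally, $\sum z_a^2\le4\|x\|_1^2\le4m$ and $\sigma^2N(L-1)=\kappa m(1-O(p+1/L))$. The total error is $O((p+1/L)/\mu^2)+\tilde O(\tau)=o(\mu^6)$. ∎

**Proof of Theorem 4.5.** The equality $\xi_a^\top C\xi_a=0$ follows from $C\Xi\doteq0$. By Lemmas 4.3 and 4.4, for every $x\in\mathbb R^n$,
$$
x^\top Cx\ge\|x\|_2^2+\frac{(\mathbf 1^\top x)^2}{m}-\frac1{\kappa m}\sum_{a\in\mathcal L}\langle u_a,x_{S_a^\circ}\rangle^2-o(\mu^6)\|x\|_\diamond^2 . \tag{5}
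$$
Let $x\ge0$ and $\|x\|_\diamond=1$. Since $\mathrm{dist}(x)\le1$, we may assume that $x^\top Cx<\mu^6/400$.

*The vector $x$ lies almost inside one community.* Put $\bar\omega=\|x\|_1/\sqrt m$ and $\omega_a=\|x_{S_a^\circ}\|_1/\sqrt m$. The first two terms of (5) sum to $1$, and the subtracted sum is at most $2\bar\omega^2/\mu^2$. So $\mathcal L\ne\emptyset$ and $\bar\omega\ge\mu/2$.

By Cauchy–Schwarz and (R1),
$$
\langle u_a,x_{S_a^\circ}\rangle^2\le(\|\xi_a\|_2^2+\mu^2m)\left(\|x_{S_a^\circ}\|_2^2+\omega_a^2\right),\qquad \|\xi_a\|_2^2+\mu^2m=\kappa m(1+\tilde O(\epsilon^2)).
$$
Fix $a\in\mathcal L$ with $\omega_a$ largest. The sets $S_b^\circ$ are disjoint, so (5) gives
$$
x^\top Cx\ge\bar\omega^2-\sum_{b\in\mathcal L}\omega_b^2-o(\mu^6)\ge\bar\omega(\bar\omega-\omega_a)-o(\mu^6).
$$
Therefore $\omega:=\|x_{S_a^c}\|_1/\sqrt m\le\bar\omega-\omega_a\le\mu^5/100$, and $\omega_a\ge\mu/4$.

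*Growth around that community.* Write $x=t\xi_a+h$ with $\langle u_a,h\rangle=0$. Since $\mu\le u_a\le2$ on $S_a$,
$$
t=\frac{\langle u_a,x\rangle}{\langle u_a,\xi_a\rangle}\ge\frac{\mu^2}{16\sqrt m}.
$$
Outside $S_a$ we have $h=x\ge0$. Lemma 4.3 therefore gives
$$
x^\top Cx=2t\,h^\top C\xi_a+h^\top Ch\ge\mu^3\omega/16+h^\top Ch .
$$
Apply (5) to $h$, with its own set $\mathcal L$. We have $\langle u_a,h_{S_a^\circ}\rangle=-\langle u_a,h_{O_a}\rangle$. For $b\ne a$, the sets $S_b^\circ$ are disjoint subsets of $S_a^c\cup O_a$. So by (2),
$$
\sum_{b\in\mathcal L}|\langle u_b,h_{S_b^\circ}\rangle|\le2\sqrt m\,(\omega+2\epsilon\|h\|_2).
$$
It follows that $h^\top Ch\ge\|h\|_2^2-4\omega^2/\mu^2-o(1)\|h\|_\diamond^2$. Also $\|h\|_\diamond^2\le5\|h\|_2^2+2\omega^2$, because $|S_a|\le2m$. Combining these bounds,
$$
x^\top Cx\ge\frac{\|h\|_\diamond^2}{6}+\omega\left(\frac{\mu^3}{16}-\frac{5\omega}{\mu^2}\right)\ge\frac{\mathrm{dist}(x)^2}{6}.\qquad∎
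$$

## D Uniqueness of SNMF

**Proof of Theorem 2.1.** Replacing $X$ by $D^{-1}X$, we may take $D=I$. It then suffices to prove (b). The diagonal of $C$ is a positive constant, so
$$
\sum_kx_k^\top Cx_k=\langle C,XX^\top-P\rangle=C_{11}\left(\|X\|_F^2-\|W\|_F^2\right)\le0 .
$$
By Theorem 4.5, each column has the form $x_k=t_kw_{a(k)}$.

Fix $a$ and $i\in S_a$. Lemma 4.2, applied to all the matrices $S_{ia}e_ie_a^\top$, gives a matrix $F$ with zero diagonal such that
$$
\|F\|_\diamond\lesssim1,\qquad\xi_b^\top F\xi_b=\xi_{ia}1\{b=a\}. \tag{6}
$$
The identity $\langle F,XX^\top-P\rangle=0$ now reads $\sum_{k:a(k)=a}t_k^2=1$. ∎

**Proof of Theorem 2.2.** W.o.p. node $1$ has at least $n+1$ memberships. Restrict $\Xi B^{1/2}$ to these columns. Call its first row $w$, and let $\mathcal N$ be the kernel of its other rows. Then $\dim\mathcal N\ge2$.

The vector $w$ is orthogonal to $\mathcal N$ exactly when it lies in the span of the other rows. This event does not involve $B$. It has probability zero, since the weights of node $1$ are independent and atomless. Now rotate the $\mathcal N$-component of $w$ by a small angle within $\mathcal N$. This preserves positivity, the norm of $w$, and its inner products with the other rows. Restoring the other columns and the scaling $D$ gives infinitely many factorizations. ∎

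**Reduction of Dirichlet memberships to Definition 2.1.** Let $\alpha=\alpha_0/K$. Write $\theta_{ia}=\Gamma_{ia}/\sum_b\Gamma_{ib}$, with i.i.d. $\Gamma_{ia}\sim\mathrm{Gamma}(\alpha)$. Their density is at most $2\alpha/x$ on $(0,1]$ and at most $2\alpha e^{-x}$ on $[1,\infty)$.

Choose $\vartheta$ with $\mathrm P(\vartheta\le\Gamma_{ia}\le\Lambda)=\alpha\Lambda=p$. The density bounds give $\vartheta\le e^{1-\Lambda/2}$. Set
$$
\xi_{ia}=\Lambda^{-1}\Gamma_{ia}\,1\{\vartheta\le\Gamma_{ia}\le\Lambda\}.
$$
Then $\mathrm E\,\xi_{ia}=(1-o(1))\alpha/\Lambda$, so $\mu=(1-o(1))\log^{-4}n$ and Definition 2.1 applies. W.o.p.,
$$
\|\Gamma/\Lambda-\Xi\|_\infty=n^{-\omega(1)},\qquad\sum_b\Gamma_{ib}=\alpha_0(1+\tilde O(\epsilon^2))\ \text{ for all }i . \tag{7}
$$
The second statement is the usual tail bound for a $\mathrm{Gamma}(\alpha_0)$ variable with $\alpha_0\ge\epsilon^{-4}$.

**Proof of Theorem 2.3.** We have $W=D(\Gamma/\Lambda)B^{1/2}$, where $D$ is diagonal with condition number at most $2$. Replace $X$ by $D^{-1}X$. By (7), $\|XX^\top-\Xi B\Xi^\top\|_F=n^{-\omega(1)}$.

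Pairing with $C$ shows that each $x_k$ is within $n^{-\omega(1)}$ of some $t_k\xi_{a(k)}$. By (R1), each community has a member with $\xi_{ia}\ge\mu/4$. Pairing with the corresponding $F$ in (6) gives $\sum_{k:a(k)=a}t_k^2=\beta_a\pm n^{-\omega(1)}$. So $k\mapsto a(k)$ is onto, hence a bijection, and $t_k=\sqrt{\beta_{a(k)}}\pm n^{-\omega(1)}$. ∎

## E Consistency of penalized SNMF

**Proof of Theorem 3.1.** Use the reduction above. The assumptions on $d$, together with (R2) and (7), give
$$
rm=\Lambda^3d/\alpha_0\ge\epsilon^{-4}(1+\delta),\qquad\max_{i\ne j}P_{ij}\lesssim r(1+\delta)\lesssim\epsilon^4 .
$$
Divide $W$ and $\hat W$ by $\sqrt r$, and call the columns of $\hat W$ $x_k$. By (7), $W$ is feasible and $\|w_a-\sqrt{\beta_a}\,\xi_a\|_\diamond\lesssim\epsilon^2\sqrt m$. Put
$$
Q=\mathrm{off}(A-P)/r,\qquad E=\mathrm{off}(\hat W\hat W^\top-WW^\top).
$$

*Step 1: the fit.* Condition on $\Theta$. Bernstein's inequality with $t=m\log^2n$ shows that w.o.p., for all node sets $T,T'$ of size at most $m$,
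$$
|\mathbf 1_T^\top Q\mathbf 1_{T'}|\lesssim\frac{\sqrt{m^3r(1+\delta)}+m}{r}\lesssim\epsilon^2m^2 .
$$
Cutting its level sets into pieces writes any $x\in[0,2]^n$ as a combination of such indicators, with total weight at most $2+2\|x\|_1/m$. Hence $|x^\top Qx|\lesssim\epsilon^2m(m+\|x\|_\diamond^2)$.

Comparing $\hat W$ with $W$ in (1), and using $\Omega(W)\lesssim mK$, we get
$$
\|E\|_F^2+\epsilon m\,\Omega(\hat W)\le\epsilon m\,\Omega(W)+2\langle Q,E\rangle\le\epsilon m\,\Omega(W)+\tilde O(\epsilon^2m)\left(mK+\Omega(\hat W)\right).
$$
Therefore
$$
\Omega(\hat W)\le\Omega(W)+\tilde O(\epsilon mK),\qquad\|E\|_F^2\lesssim\epsilon m^2K . \tag{8}
$$

*Step 2: fitted columns are close to true ones.* Each entry of $Z$ has second moment $\tilde O(K/n^2)$. By Markov's inequality, $\|Z\|_F^2\lesssim K$ with probability tending to one. Since the columns are nonnegative, Lemma 4.3 gives
$$
\langle C,\hat W\hat W^\top\rangle=\langle C,WW^\top\rangle+\Omega(\hat W)-\Omega(W)-\langle Z,E\rangle+\tilde O(\epsilon mK).
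$$
Here $\langle C,WW^\top\rangle\lesssim\epsilon^2mK$. By (8) and Theorem 4.5, we can write
$$
x_k=t_k\xi_{a(k)}+h_k,\qquad t_k\ge0,\qquad\sum_k\|h_k\|_\diamond^2\lesssim\sqrt\epsilon\,mK .
$$
Call $k$ *good* if $x_k\ne0$ and $\|h_k\|_\diamond\le\epsilon^{1/8}\|x_k\|_\diamond$. The other columns contribute $\tilde O(\epsilon^{1/4}mK)$ to $\Omega(\hat W)$. Let $\hat\beta_a$ be the sum of $t_k^2$ over good $k$ with $a(k)=a$. Then $\sum_a\hat\beta_a\lesssim K$. For every symmetric $F$ with zero diagonal,
$$
\langle F,E\rangle=\sum_a(\hat\beta_a-\beta_a)\,\xi_a^\top F\xi_a+\tilde O(\epsilon^{1/8}mK)\|F\|_\diamond . \tag{9}
$$
It remains to show that $\hat\beta$ is close to $\beta$.

*Step 3: very large weights are negligible.* Call $a$ *heavy* if $\hat\beta_a>(1+\delta)/\epsilon$. Let $b$ be the sum of the heavy $\hat\beta_a$, and let $Y=\mathrm{off}\sum_{a\text{ heavy}}\mathbf 1_{S_a}\mathbf 1_{S_a}^\top$.

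The entries of $Y$ sum to $O(\epsilon bm^2/(1+\delta))$. By (R2), the entries of $Y$ and of $\mathrm{off}(WW^\top)$ are $\tilde O(1+\delta)$. Hence $\|Y\|_F^2$ and $\langle Y,WW^\top\rangle$ are both $\tilde O(\epsilon bm^2)$.

A good column with $a(k)=a$ satisfies $\langle\mathbf 1_{S_a},x_k\rangle^2-\|x_k\|_2^2\gtrsim t_k^2m^2$. By nonnegativity, $\langle Y,\hat W\hat W^\top\rangle\gtrsim bm^2$. Thus $bm^2\lesssim\|Y\|_F\|E\|_F\lesssim\epsilon m^2\sqrt{bK}$, and $b\lesssim\epsilon^2K$.

*Step 4: the remaining weights are correct.* For a fixed $\mathcal I\subset[K]$, define
$$
Z_{\mathcal I}=\frac1{L-1}\sum_{k<l}\mathcal B(G_k\,\mathrm{diag}(\mathbf 1_{\mathcal I}),V_l).
$$
As in (3), w.o.p. $Z_{\mathcal I}\Xi=G\,\mathrm{diag}(\mathbf 1_{\mathcal I})+\tilde O(\epsilon)$ entrywise. Let $\mathcal G_{\mathcal I}$ be the set of membership matrices for which, for all $a$,
$$
|S_a|=m+\tilde O(\epsilon^2m),\qquad\|Z_{\mathcal I}\|_\diamond\lesssim1,\qquad\|Z_{\mathcal I}\|_F^2\lesssim K,
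$$
$$
\xi_a^\top Z_{\mathcal I}\xi_a=\kappa m\,1\{a\in\mathcal I\}+\tilde O(\epsilon m).
$$
By Lemma 4.1, (R1) and Markov's inequality, $\mathrm P(\mathcal G_{\mathcal I})\ge1/2$.

We need all $2^K$ sets at once. Although $\Xi$ need not belong to every $\mathcal G_{\mathcal I}$, it is close to each. By the convex distance inequality, with probability at least $1-2(2/e)^K$ we have $d_T(\Xi,\mathcal G_{\mathcal I})<2\sqrt K$ for every $\mathcal I$.

Put $c_a=1$ for heavy $a$, and $c_a=1+\hat\beta_a$ otherwise. Then $\sum c_a\lesssim K$ and $\sum c_a^2\lesssim K(1+\delta)/\epsilon\lesssim\epsilon^3mK$. Give entry $(i,a)$ the weight $c_aS_{ia}$. For each $\mathcal I$ we obtain $\Xi'\in\mathcal G_{\mathcal I}$ with
$$
\sum_ac_a\,\#\{i\in S_a:\xi'_{ia}\ne\xi_{ia}\}\le2\sqrt K\Big(\sum_ac_a^2|S_a|\Big)^{1/2}\lesssim\epsilon^{3/2}mK .
$$
Let $n_a=O(m)$ be the number of coordinates in which $\xi_a$ and $\xi_a'$ differ. Their support sizes agree up to $\tilde O(\epsilon^2m)$, so $\sum c_an_a\lesssim\epsilon^{3/2}mK$ as well. Moreover $\|\xi_a-\xi_a'\|_\diamond^2\lesssim n_a$.

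Let $Z'$ be the matrix $Z_{\mathcal I}$ built from $\Xi'$. By Cauchy–Schwarz,
$$
\sum_ac_a\left|\xi_a^\top Z'\xi_a-(\xi_a')^\top Z'\xi_a'\right|\lesssim\sqrt m\sum_ac_a\sqrt{n_a}\lesssim\epsilon^{3/4}mK .
$$
Take $F=Z'$ in (9). The left side is $\tilde O(\sqrt\epsilon\,mK)$ by (8). Heavy communities contribute $\tilde O(bm)$, and the others satisfy $|\hat\beta_a-\beta_a|\le c_a$. It follows that $|\sum_{a\in\mathcal I}(\hat\beta_a-\beta_a)|\lesssim\epsilon^{1/8}K$ for every $\mathcal I$. Hence
$$
\|\hat\beta-\beta\|_1\lesssim\epsilon^{1/8}K .
$$

*Step 5: matching.* Since $\beta_a\ge\beta_{\min}$, only $\tilde O(\epsilon^{1/8}K)$ communities have no good column. There are $K$ columns in all, so no more communities than that have two or more. These exceptional communities carry total weight $\tilde O(\epsilon^{1/8}K)$ under both $\beta$ and $\hat\beta$.

Match every other community $a$ with its unique good column $k$. Then
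$$
\|x_k-w_a\|_\diamond^2\lesssim m|\hat\beta_a-\beta_a|+\|h_k\|_\diamond^2+\epsilon^4m .
$$
Complete the matching arbitrarily. We obtain $\Omega(\hat W-W\Pi)\lesssim\epsilon^{1/8}mK\lesssim\epsilon^{1/8}\|W\|_F^2$, which proves the theorem for large $\gamma$. ∎

## F The lower bound

**Proof of Theorem 3.2.** *The graph carries little information.* Let $\bar P=\mathrm EP_{12}$, which lies in $[\beta_{\min}d/n,\ d/n]$. The covariance matrix $\Sigma$ of $\theta_i$ satisfies $\Sigma\preceq I/(K\alpha_0)$. Since $\alpha_0\le K$,
$$
\mathrm{Var}\,P_{12}=\rho^2\left[\mathrm{tr}(B\Sigma B\Sigma)+\frac{2\beta^\top\Sigma\beta}{K^2}\right]\le\frac{3\rho^2}{K\alpha_0^2}.
$$
Compare the conditional law of $A$ with independent $\mathrm{Bernoulli}(\bar P)$ edges, and bound each Kullback–Leibler divergence by the $\chi^2$ divergence. The mutual information satisfies
$$
\mathsf I(\Gamma;A)\le\binom n2\frac{\mathrm{Var}\,P_{12}}{\bar P(1-\bar P)}=O(ndK/\alpha_0^2).
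$$
It is also at most the entropy of $A$, which is $O(nd\log n+1)$. By the assumption on $d$, the smaller of these two bounds is $o(n\alpha_0)$.

*Recovery needs more.* There is an absolute $c_0>0$ with $\mathrm P(|\Gamma_{ia}-y|\ge1/2)\ge c_0\alpha$ for every real $y$. Indeed, use the event $\Gamma_{ia}\ge3/2$ if $y\le1$, and $\Gamma_{ia}\le1/2$ otherwise. By the Chernoff bound, for every fixed matrix $Y$,
$$
\mathrm P\left(\|\Gamma-Y\|_F^2<c_0n\alpha_0/8\right)\le e^{-c_0n\alpha_0/8}.
$$
Let $\mathcal E$ be the event that $\|\Gamma-Y\|_F^2<c_0n\alpha_0/8$ for $Y=\alpha_0\rho^{-1/2}\hat W\Pi^\top B^{-1/2}$ and some $\Pi$. If $\hat W$ were independent of $\Gamma$, then $\mathcal E$ would have probability at most $K!\,e^{-c_0n\alpha_0/8}\le e^{-c_0n\alpha_0/16}$. Here we used $n\alpha_0/K=m/\Lambda\gg\log K$. Data processing for the Kullback–Leibler divergence, as in [12], gives
$$
\mathrm P(\mathcal E)\le\frac{\mathsf I(\Gamma;A)+\log2}{c_0n\alpha_0/16}=o(1).
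$$
By Chebyshev's inequality and (7), with probability tending to one, $\|\Gamma\|_F^2\le2n\alpha_0$ and $\|\alpha_0\Theta-\Gamma\|_F=o(\|\Gamma\|_F)$. On that event, $\|\hat W-W\Pi\|_F<c\|W\|_F$ implies
$$
\|Y-\Gamma\|_F\le\left(c\,\beta_{\min}^{-1/2}+o(1)\right)\sqrt{2n\alpha_0}.
$$
For small enough $c$ this implies $\mathcal E$, which completes the proof. ∎
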